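# WHEN DO SHORT GENERATIONS CERTIFY LONG ONES? A LENGTH–STRENGTH LAW FOR STEERING SELF-REINFORCING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A steering coefficient that preserves coherence on short responses can destroy it on long ones, which suggests that coefficients must be evaluated at their deployment length. We show that extra strength can substitute for length when generation is self-reinforcing. We assume that the deployed and tested next-token laws are separated by a monotone reference law, whose $N$-bit memory starts empty and whose finite log-odds are bounded by $B$. For a log-odds margin $\delta\le B$, the probability that a test response survives $n$ tokens while a deployed response degrades within $T\ge n$ tokens is at most $NT/n^{1+\kappa\delta/B}$, where $\kappa>0$ is an absolute constant. The bound needs no mean-field approximation or mixing condition, and is informative once $n^{\kappa\delta/B}$ exceeds $NT/n$. When $NT/n$ is at most a small power of $n$, it locates the critical coefficient for length $T$ to within $O(B\log(NT/n)/\log n)$ in log-odds. Over an explicit parameter range, no number of length-$n$ responses can improve this accuracy by more than a constant factor. For monotone recursions of bounded, slowly averaged context scores, the certified length is exponential in the averaging time.

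## 1 INTRODUCTION

Activation steering changes the behavior of a language model by adding a multiple of a fixed vector to its residual stream (Turner et al., 2023; Rimsky et al., 2024). The multiple is usually chosen by inspecting evaluation responses (Chen et al., 2025). Those responses may be much shorter than the ones generated in deployment, and degradation can set in late (Kang et al., 2026).

Anonymous (2027) explains this delay by feedback: steered tokens enter the context, and degraded context encourages further degradation. That work models the feedback by a scalar recursion and derives a critical coefficient from its mean-field limit. Its experiments also show how difficult extrapolation is. The median tolerated coefficient halves between 64 and 1024 tokens. The mean-field prediction recovers the tolerated coefficient in 122 of 168 configurations at the shorter length, and in 39 at the longer one. The work recommends evaluating at the intended length.

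We ask whether self-reinforcement itself offers an alternative, namely to *evaluate a shorter response at a stronger coefficient*. The obstacle is that a model may contain a clock. If its memory advances toward failure at a pace that steering does not affect, a short test reveals nothing. Self-reinforcing models can contain such clocks, running for times superpolynomial in their memory size. Our main result shows that they have limited tolerance. Beyond a length polynomial in the memory size, a fixed increase in strength reduces the time to degradation to a smaller power of itself.

**Contributions.**

(i) We prove a length–strength inequality for all models separated by a monotone reference law with finite, initially empty memory and bounded finite log-odds (Theorem 1). Memory features may interact nonlinearly, and single tokens may have large, permanent effects.

(ii) For families of such models, we bound the width of the transition at the critical coefficient and the rate at which that coefficient falls with length (Corollary 1). Larger margins certify any fixed power of a sufficiently long test (Corollary 2).

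(iii) We show that the rate is optimal up to an absolute constant over an explicit parameter range, among all procedures that observe only short responses (Theorem 2).

(iv) In the score model of Anonymous (2027) with bounded scores, we certify exponentially long generations, and unbounded ones for harmonic update weights, without estimating the drift (Theorem 3).

**Related work.** Taimeskhanov et al. (2026) analyze steering at one decoding step. Blumer et al. (2026) describe long generations of deep transformers by a differential equation. Taimeskhanov & Garreau (2026) develop this approach for a steered one-layer transformer, with finite-horizon error bounds and convergence guarantees for long prompts in the basin of an attractor. Like the analysis of Anonymous (2027), these results predict behavior from a drift field. Theorem 1 compares two observable probabilities directly.

Testing under increased stress is standard in reliability engineering, where the relation between stress and lifetime is usually postulated (Nelson, 1990). Metastability theory derives lifetimes from detailed knowledge of a system (Bovier & den Hollander, 2015). Brown & Chaganty (1983) prove an aging property for monotone chains with monotone paths. Hartarsky (2022) and Bérard et al. (2025) prove sharpness of phase transitions for monotone absorbing lattice systems. Our analytic tool is the influence method for sharp thresholds (Russo, 1982; Kahn et al., 1988; Talagrand, 1994; Friedgut & Kalai, 1996). That method compares two parameters for one event. The additional step here is a barrier construction that compares different horizons. We know of no earlier power-law comparison valid for all finite monotone systems with bounded log-odds.

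## 2 THEORETICAL FRAMEWORK

We formulate self-reinforcement as an order property, state the length–strength inequality, and then determine what short responses reveal about the critical coefficient. Complete proofs appear in Appendix A.

### 2.1 Notation and setup

Fix a prompt $c_0$ and a finite vocabulary, and write $c_t=(c_{t-1},y_t)$ for the context after $t$ generated tokens. At a constant coefficient $\lambda$, the model samples $y_t\sim p_\lambda(\cdot\mid c_{t-1})$. This law includes any effect of steering retained in the key–value (KV) cache. We write $\mathbb P_\lambda$ for the law of the resulting infinite sequence. A step may also be a longer unit, such as a sentence.

Vectors are ordered coordinatewise. A set $D$ is *increasing* if $x\in D$ and $x'\ge x$ imply $x'\in D$. We write $[k]=\{1,\dots,k\}$, $\sigma(u)=1/(1+e^{-u})$ and $\operatorname{logit}=\sigma^{-1}$. Logarithms are natural unless a base is shown.

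Let $\tau$ be the time at which a response degrades. Our question is: ***How much stronger must a test coefficient $\lambda'$ be for survival over $n$ tokens to certify a deployed coefficient $\lambda$ over $T$ tokens?***

### 2.2 A monotone model of autoregressive feedback

Each token $y$ following a context $c$ has a vector of attributes $\alpha(c,y)\in\{0,\dots,q\}^d$. Binned concept and degradation scores are an example with $d=2$.

**Assumption 1 (Ordered memory)** *Each context has a memory state $x(c)\in\{0,1\}^N$, where $N\ge\max(2,d)$ and $x(c_0)=0$. There is a non-decreasing map $\Phi$ such that*
$$x(c,y)=\Phi\big(x(c),\alpha(c,y)\big).$$
*The degradation time is $\tau=\min\{t\ge1:x(c_t)\in D\}$ for an increasing set $D$.*

For example, the last $W$ attribute vectors in unary notation form a memory with $N=Wdq$. The memory may also contain counters and features that persist indefinitely.

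**Definition 1 (Self-reinforcing reference law)** *A reference law with bound $B\ge1$ is a collection of functions*
$$\ell_{e,v}(x,\alpha_{<e})\in[-B,B]\cup\{-\infty,+\infty\},\qquad e\in[d],\ v\in[q],$$
*that are non-decreasing in $(x,\alpha_{<e})$ and non-increasing in $v$.*

Here $\sigma(\ell_{e,v})$ is the probability that attribute $e$ is at least $v$, given the memory and the preceding attributes. Higher memory states thus make higher attributes more likely.

**Assumption 2 (Steering margin)** *The pair $(\lambda,\lambda')$ has margin $\delta>0$. That is, some reference law with bound $B$ satisfies*
$$p_\lambda(\alpha_e\ge v\mid c,\alpha_{<e})\le\sigma\big(\ell_{e,v}(x(c),\alpha_{<e})\big),$$
$$p_{\lambda'}(\alpha_e\ge v\mid c,\alpha_{<e})\ge\sigma\big(\ell_{e,v}(x(c),\alpha_{<e})+\delta\big),$$
*whenever these conditional probabilities are defined.*

Only the reference law must be monotone and have finite memory. The two steered laws may depend on the entire text.

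### 2.3 The length–strength inequality

**Theorem 1 (Length–strength inequality)** *There is an absolute constant $\kappa>0$ such that, under Assumptions 1 and 2 with $\delta\le B$, all integers $T\ge n\ge1$ satisfy*
$$\mathbb P_{\lambda'}(\tau>n)\;\mathbb P_\lambda(\tau\le T)\;\le\;\frac{N\,T}{n^{1+\kappa\delta/B}}.\tag{1}$$

The left side is the probability that one test response passes and an independent deployed response fails. For $T\le n^{1+\kappa\delta/(2B)}$, it is at most $Nn^{-\kappa\delta/(2B)}$. A union bound over blocks of $n$ tokens cannot give this result, because later blocks do not start from empty memory.

*Proof sketch.* We build an increasing sequence of *barriers*, which are memory states determined by recent sampling noise. The next barrier contains every bit that the reference law turns on, starting from the current barrier, with at least a small polynomial probability. Averaging over starting times makes the influence of each old noise variable small. Talagrand's inequality then raises the small probability to nearly one under the test law, so the test overtakes each barrier in turn. After $O(N)$ stages, two consecutive barriers usually agree. If the barriers signal degradation, the test fails quickly. Otherwise the deployed process repeatedly falls back below a barrier and degrades at a very small rate. See Appendix A.1.

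Monotonicity cannot be dropped. A binary counter with $O(\log n)$ bits can trigger degradation at step $n+1$ whatever tokens are sampled. Dependence on $B$ is also necessary, since a margin $\delta$ multiplies the probability of a single very rare fatal token only by about $e^\delta$.

The theorem applies beyond language models. Taking $d=N$, $q=1$ and $\Phi(x,\alpha)=\alpha$ gives attractive probabilistic cellular automata and systematic-scan Glauber dynamics of ferromagnets, on arbitrary finite graphs. The local log-odds must be bounded, the chain starts from its minimal state, and $\delta$ is an increase in the external field.

### 2.4 Critical coefficients and optimality

Call a family $(p_\lambda)_{\lambda\in\Lambda}$ on a compact interval *regular with slope $\Delta>0$* if Assumption 1 holds and every pair $\lambda<\lambda'$ has margin $\Delta(\lambda'-\lambda)$, with a common bound $B$. Its critical coefficient at length $T$ is
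$$\lambda_c(T)=\sup\{\lambda\in\Lambda:\mathbb P_\lambda(\tau\le T)\le1/2\},$$
with $\sup\emptyset=\min\Lambda$. This definition includes failures caused by sampling fluctuations.

**Corollary 1 (Critical steering coefficient)** *Consider a regular family. Let $T\ge n\ge2$ and $0<\varepsilon\le1/2$ satisfy $2NT/(\varepsilon n)\le n^\kappa$, and put*
$$w=\frac{B}{\kappa\Delta}\cdot\frac{\log\big(2NT/(\varepsilon n)\big)}{\log n}.$$
*For $\lambda\in\Lambda$, we have $\mathbb P_\lambda(\tau\le T)\le\varepsilon$ if $\lambda<\lambda_c(n)-w$, and $\mathbb P_\lambda(\tau\le n)\ge1-\varepsilon$ if $\lambda>\lambda_c(T)+w$. In particular,*
$$0\le\lambda_c(n)-\lambda_c(T)\le w.\tag{2}$$

Taking $T=n$ bounds the width of the transition at a fixed length. For $T>n$, Eq. 2 bounds how far a coefficient calibrated on short responses must be reduced. Larger margins allow larger extrapolations.

**Corollary 2 (Polynomial acceleration)** *Suppose Assumptions 1 and 2 hold with $\delta=(2^k-1)B$ for an integer $k\ge1$. If $n\ge(8N)^{2/\kappa}$ and $\mathbb P_{\lambda'}(\tau>n)\ge1/2$, then*
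$$\mathbb P_\lambda\big(\tau>n^{(1+\kappa/2)^k}\big)\ge1/2.$$

One might hope to improve on Eq. 2 by collecting many short responses and fitting their dynamics. The next theorem rules this out in the worst case.

**Theorem 2 (Limit of short evaluations)** *Let $n$ exceed an absolute constant, and suppose*
$$12\le B\le\log n,\qquad(\log n)^{30}\le N\le n,\qquad2n\le T\le n^2.$$
*There are two regular families on $\Lambda=[-B/4,B/4]$, with three tokens, $N$ memory bits, bound $B$ and slope $1$, such that:*

*(i) At every coefficient, they give the same joint law to the first $n$ tokens and $\min(\tau,n+1)$.*

*(ii) For every $\lambda\in[0,\delta_*]$, the first degrades by time $T$ with probability at least $3/4$ and the second with probability at most $1/4$, where*
$$\delta_*=\frac{B\log(NT/n)}{60\log n}.$$

*Proof sketch.* Both models fail when too many rare runs of high tokens accumulate. In the first, each run also starts a clock that causes failure $n$ steps later. The clock stores elapsed time modulo several primes, which makes it monotone. It can ring early only if so many runs have accumulated that both models fail. See Appendix A.3.

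The two values of $\lambda_c(T)$ differ by at least $\delta_*$, yet no procedure that observes only responses of length $n$ can distinguish the families. On the common range of Corollary 1 (with $\varepsilon=1/2$) and Theorem 2, the worst-case uncertainty left by short responses at slope one is therefore
$$\Theta\!\left(B\,\frac{\log N+\log(T/n)}{\log n}\right).$$
Both the memory term and the length term are necessary.

## 3 FROM THE ANALYTICAL MODEL TO STEERED GENERATION

We now relate the margin to the steering coefficient. We then show that averaging in the context update makes the certificate much stronger.

### 3.1 Exponential tilts and the KV cache

In the idealized model of Taimeskhanov et al. (2026), steering produces the tilt $\tilde p_\lambda(y\mid c)\propto p_0(y\mid c)e^{\lambda r(y)}$ for a fixed token score $r$. Suppose that $p_0$ has full support. Take $d=1$, and let $\alpha(y)$ index consecutive non-empty bins of $r$.

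**Proposition 1 (Margin under an approximate tilt)** *Suppose that, uniformly over contexts and levels $v$:*

*(i) $\mathbb E[r\mid\alpha\ge v]-\mathbb E[r\mid\alpha<v]\ge\Delta$ under $\tilde p_u$ for all $u\in[\lambda,\lambda']$;*

*(ii) $\operatorname{logit}\tilde p_\lambda(\alpha\ge v\mid c)$ is within $\eta$ of a reference law with bound $B$;*

*(iii) at $\lambda$ and $\lambda'$, the actual token logits are within $\epsilon$ of the tilted ones.*

*Then Assumption 2 holds with bound $B+\eta+2\epsilon$ and margin $\Delta(\lambda'-\lambda)-2\eta-4\epsilon$, provided this margin is positive.*

Uniformly bounded departures from monotonicity or from the tilt therefore consume a fixed amount of margin, whatever the length. Anonymous (2027, Proposition 2) bounds the direct KV-cache contribution uniformly in length. That contribution can be included in $\epsilon$, although the bound need not be small.

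### 3.2 Averaged context scores

Let tokens have scores $z(y)\in[0,1]^d$, possibly depending on their context. Starting from $z_0\in[0,1]^d$, the context scores follow
$$z_t=(1-a_t)z_{t-1}+a_tz(y_t),\qquad\mathbb E_\lambda[z(y_t)\mid c_{t-1}]=\mu\big(z_{t-1}+g(\lambda)\big).\tag{3}$$
The weights $a_t\in(0,1)$ are deterministic, $g(\lambda)\in\mathbb R^d$, and $\mu:\mathbb R^d\to[0,1]^d$ is non-decreasing. In this subsection, $\tau$ is the first $t\ge0$ at which $z_t+g(\lambda)$ lies in an increasing set $D$.

For $d=1$, this is the score model and exit rule of Anonymous (2027), with bounded scores rescaled to $[0,1]$. For $d>1$, it lets the scores reinforce one another. Assumptions 1 and 2 are not needed here. Put $V_0=0$ and $V_t=(1-a_t)^2V_{t-1}+a_t^2$.

**Theorem 3 (Exponential certificate)** *Under Eq. 3, suppose $g(\lambda')\ge g(\lambda)+\delta\mathbf 1$ with $\delta>0$. If $d>1$, suppose also that $\mu(z_0+g(\lambda))\ge z_0$. Whenever $\sum_{t=1}^na_t\ge4d/\delta$ and $n\le T\le\infty$,*
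$$\mathbb P_{\lambda'}(\tau>n)\;\mathbb P_\lambda(\tau\le T)\le d\sum_{t=1}^T\exp\!\left(-\frac{\delta^2}{8V_t}\right).$$

*Proof sketch.* We use the comparison method for monotone dynamical systems (Smith, 1995). The deterministic trajectory at half the margin nearly stalls within $n$ steps. The test overtakes the stalling point, while the deployed process remains below it. See Appendix A.5.

For a constant weight $a$, we have $V_t\le a$, so a test of length $\lceil4d/(a\delta)\rceil$ gives the bound $dTe^{-\delta^2/(8a)}$. For uniform averaging after a prompt of length $n_0$, we have $a_t=1/(n_0+t)$ and $V_t\le1/(n_0+t)$. A finite test then certifies all lengths, with bound $8d\delta^{-2}e^{-\delta^2n_0/8}$. Neither statement requires knowledge of $\mu$ or a Lipschitz constant.

## 4 CONCLUSIONS

For self-reinforcing generation with finite, initially empty memory and bounded finite log-odds, a stronger test can replace a longer one. We determined the required margin up to an absolute constant over an explicit range, and showed that slowly averaged scores admit exponential certificates.

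Theorem 1 is a statement about scaling. Its constant $\kappa$ is small and unoptimized, so it does not give useful numerical guarantees at present response lengths. Theorem 2 shows that its dependence on memory size cannot simply be removed. We have not tested how closely trained transformers satisfy our assumptions. Measuring that, and finding the best exponent in Eq. 1, remain open.

## APPENDIX A: TECHNICAL RESULTS

### A.1 Proof of Theorem 1

**Reduction to a monotone recursion.** Given a memory $x$ and a vector $\xi\in\mathbb R^d$, define successively
$$\alpha_e=\#\{v:\ell_{e,v}(x,\alpha_{<e})+\xi_e>0\},\qquad e=1,\dots,d,$$
and put $F(x,\xi)=\Phi(x,\alpha)$. Append a *flag* coordinate $*$, which turns on when the updated memory lies in $D$ and then stays on. The resulting map $F$ is non-decreasing on $\{0,1\}^M\times\mathbb R^d$, where $M=N+1$.

Under $\mathsf P_\theta$, let $(\xi_t)_{t\in\mathbb Z}$ have independent coordinates, each equal to $\theta$ plus a standard logistic variable. We call $\theta$ the *shift*. Write $F_{s,t}(x)$ for the result of applying $\xi_{s+1},\dots,\xi_t$ to $x$. Let $X_t=F_{0,t}(0)$, and let $\tau$ be the time at which its flag turns on.

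The attributes of either steered model can be sampled by the same counting rule, using its own log-odds and standard logistic noise. The token is then sampled conditionally on its attributes. By induction over steps and attributes, the memory at $\lambda$ stays below the recursion at shift $0$, and the memory at $\lambda'$ stays above the recursion at shift $\delta$. It therefore suffices to prove
$$\mathsf P_\delta(\tau>n)\,\mathsf P_0(\tau\le T)\le NT/n^{1+\kappa\delta/B}.\tag{A.1}$$

**An influence inequality.** Let $\Gamma\subset[-B,B]$ be the finite set of finite values of the functions $-\ell_{e,v}$. Call a function of finitely many scalar noise coordinates *admissible* if it is non-decreasing and depends on each coordinate $\xi$ only through the indicators $1\{\xi>\gamma\}$, $\gamma\in\Gamma$. The *influence* of coordinate $j$ on $h$ is $I_j=\mathsf E|h-h^{(j)}|$, where $h^{(j)}$ is evaluated after independently resampling that coordinate.

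**Lemma 1** *Let $h$ be admissible with values in $[0,1]$. Then $\frac{d}{d\theta}\mathsf E_\theta h=\frac12\sum_jI_j$. If $0\le\theta\le B$ and all $I_j\le\epsilon\le1/4$, then, for an absolute constant $\kappa_0>0$,*
$$\frac{d}{d\theta}\mathsf E_\theta h\ge\frac{\kappa_0}{B}\log(1/\epsilon)\operatorname{Var}_\theta(h).$$

*Proof.* With the other coordinates fixed, $h=h_0+\sum_\gamma h_\gamma1\{\xi_j>\gamma\}$ with $h_\gamma\ge0$. Put $u_\gamma=\sigma(\theta-\gamma)$. Resampling moves all the indicators in the same direction, so
$$I_j=2\,\mathsf E\sum_\gamma h_\gamma u_\gamma(1-u_\gamma).\tag{A.2}$$
Since $\sigma'=\sigma(1-\sigma)$, the derivative identity follows.

We use Talagrand (1994, Theorem 1.5). For a real function $f$ on a finite discrete cube with uniform measure,
$$\operatorname{Var}f\le C\sum_i\frac{\|\nabla_if\|_2^2}{1+\log(\|\nabla_if\|_2/\|\nabla_if\|_1)},$$
where $\nabla_if$ is the change under flipping bit $i$ and $C$ is absolute. Suppose $0\le f\le1$ and put $x=\|\nabla_if\|_1$, so that $\|\nabla_if\|_2^2\le x$. If $\|\nabla_if\|_2^2\le x^{3/2}$, the summand is at most $2x/\log(1/x)$. Otherwise the ratio of norms is at least $x^{-1/4}$, and the summand is at most $4x/\log(1/x)$. Hence
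$$\operatorname{Var}f\cdot\log\frac1{\sup_i\|\nabla_if\|_1}\le4C\sum_i\|\nabla_if\|_1.\tag{A.3}$$
This extends to countably many bits, because conditioning on finitely many bits contracts each $\|\nabla_if\|_1$ and the variances converge.

Following Bourgain et al. (1992), write $\xi_j=\theta+\operatorname{logit}U_j$ and use the binary digits of the uniform variables $U_j$ as bits. Put $w_\gamma=4u_\gamma(1-u_\gamma)\in[e^{-2B},1]$. Flipping digit $k$ preserves measure and moves $U_j$ by $2^{-k}$. It therefore changes $1\{\xi_j>\gamma\}$ with probability at most $\min(2^{1-k},w_\gamma)$. The sum of these bounds over $k$ is at most $6Bw_\gamma$. By Eq. A.2,
$$\|\nabla_{j,k}h\|_1\le2I_j,\qquad\sum_k\|\nabla_{j,k}h\|_1\le12BI_j.$$
Apply Eq. A.3 and use $\log(1/(2\epsilon))\ge\frac12\log(1/\epsilon)$. □

**Barriers.** Put $\kappa_1=\min(1/16,\kappa_0/96)$. For a multiple $l$ of four, define
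$$S=l^3,\qquad m=l^4,\qquad K=4M,\qquad Q=\lfloor\kappa_1(\delta/B)\log l\rfloor,\qquad\beta=2^{-Q}.$$
Until the final step, assume that
$$l\text{ exceeds a large absolute constant},\qquad M\le l^{1/16},\qquad Q\ge1.\tag{A.4}$$
Then $\delta\ge1/\log l$, $\beta\ge l^{-1/16}$ and $6Q\le l^{1/16}$.

A *barrier* $b$ is a family of admissible maps $b_s:(\mathbb R^d)^s\to\{0,1\}^M$ indexed by $s\in[S]$. Write $b_{t,s}=b_s(\xi_{t-s+1},\dots,\xi_t)$. Using $\operatorname{avg}$ for a uniform average, define
$$G_t=\operatorname*{avg}_{m<u\le2m,\ r\in[S]}F_{t-u,t}(b_{t-u,r})\in[0,1]^M.$$
The *successor* $b^+$ of $b$ has coordinates
$$b^+_{t,s}(i)=1\big\{\mathsf E_0[G_t(i)\mid\xi_{t-s+1},\dots,\xi_t]\ge4\beta\big\}.\tag{A.5}$$
The conditional expectation integrates out the older noise and is defined for every value of the recent noise. The successor is again a barrier, and $b\mapsto b^+$ preserves order. Starting from $b^0=0$ thus gives $b^0\le b^1\le\dots\le b^K$, where $b^{k+1}=(b^k)^+$.

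For the next two lemmas, fix a barrier, a time $t$ and a coordinate $i$, and write $G=G_t(i)$. We say that $\xi_{t+1-j}$ has *lag* $j$. Let $\omega$ denote the noise at lags at most $s$, drawn at shift $\delta$, and draw the older noise at shift $\theta$. With $\omega$ held fixed, let $I^*(\theta,s,\omega)$ be the largest influence on $G$ of an older scalar coordinate.

**Lemma 2 (Small influences)** *If $\theta$ is uniform on $[0,\delta/2]$ and $s$ is independently uniform on $[S]$, then $\mathsf E\,I^*(\theta,s,\omega)\le l^{-3/4}$.*

*Proof.* First consider a coordinate at lag $j>s+l$. It enters the starting state $b_{t-u,r}$ for at most $S$ values of $u$, which contribute at most $S/m$ to its influence. Every other affected term has $u\ge j$ and uses the coordinate at step $a=u-j+1$. Such a term changes only if the original and resampled trajectories still differ $l$ steps later. All noise used up to that point has shift $\theta$.

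With all noise at shift $\theta$ and $r$ uniform, define
$$\rho_\theta(a)=\sum_{e=1}^d\mathsf P_\theta\big(\text{resampling }\xi_{a,e}\text{ changes }F_{0,a+l}(b_{0,r})\big).$$
Uniformly in $s$, $\omega$ and $j>s+l$, the influence is at most
$$\frac Sm+\frac1m\sum_{a=1}^{2m}\rho_\theta(a).\tag{A.6}$$
Put $\Psi_J(\theta)=\mathsf E_\theta\|F_{0,J}(b_{0,r})\|_1\in[0,M]$. If $J-l<a\le J$, trajectories that differ at step $a+l$ also differ at step $J$. Lemma 1, applied to each coordinate of the state, gives
$$\sum_{J-l<a\le J}\rho_\theta(a)\le2\Psi_J'(\theta).$$
Sum over $J=l,2l,\dots,2m$ and integrate in $\theta$. The average of Eq. A.6 over $[0,\delta/2]$ is at most $(1+8M/\delta)/l$.

There remain the $dl$ coordinates at lags in $(s,s+l]$. Fix $\theta\le\delta/2$. Let $A(s)$ be the expectation of $G$ when the first $s$ lags have shift $\delta$ and the others have shift $\theta$. It is non-decreasing in $s$ and lies in $[0,1]$.

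Raising the shift of one remaining coordinate from $\theta$ to $\delta$ increases the expectation by at most $A(s+l)-A(s)$. On the other hand, for $h\ge0$,
$$\sigma(x+h)-\sigma(x)\ge(1-e^{-h})\,\sigma(x)\big(1-\sigma(x)\big).$$
By Eq. A.2, the influence of that coordinate, averaged over $\omega$, is therefore at most
$$\frac{2\,(A(s+l)-A(s))}{1-e^{-\delta/2}}.$$
Telescoping gives $\operatorname{avg}_s(A(s+l)-A(s))\le l/S$. Summing over the $dl$ coordinates and adding the first bound yields
$$\mathsf E\,I^*\le\frac1l\left(1+\frac{8M}\delta+\frac{2d}{1-e^{-\delta/2}}\right)\le l^{-3/4},$$
by Eq. A.4 and $d\le M$. □

**Lemma 3 (Amplification)** *We have*
$$\operatorname*{avg}_{s\in[S]}\mathsf P_\delta\big(b^+_{t,s}(i)=1,\ G\le\beta\big)\le2\beta^2.$$

*Proof.* By Lemma 2 and Markov's inequality, the average of $I^*$ over $\theta$ is at most $l^{-1/2}$, except on a set of pairs $(s,\omega)$ of probability at most $l^{-1/4}\le\beta^2$. Fix a pair outside this set with $b^+_{t,s}(i)=1$. Probabilities below refer to the older noise.

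Divide $[0,\delta/2]$ into $3Q$ equal intervals with endpoints $\theta_a=a\delta/(6Q)$. The shifts with $I^*>l^{-1/4}$ occupy a fraction at most $l^{-1/4}\le1/(6Q)$ of $[0,\delta/2]$. Each interval therefore contains a set of length at least $\delta/(12Q)$ on which $I^*\le l^{-1/4}$.

For $0\le a\le3Q$, put
$$v_a=2\beta-\frac{a\beta}{3Q},\qquad\pi_a=\mathsf P_{\theta_a}(G>v_a).$$
Eq. A.5 gives $\mathsf E_0G\ge4\beta$, so $\pi_0\ge2\beta$.

For $a\ge1$, let $h_a$ equal $0$ when $G\le v_a$, equal $1$ when $G\ge v_{a-1}$, and be linear in $G$ between these values. It is admissible. Wherever $I^*\le l^{-1/4}$, its influences are at most $(3Q/\beta)l^{-1/4}\le l^{-1/8}$. Throughout $[\theta_{a-1},\theta_a]$,
$$\operatorname{Var}_\theta(h_a)\ge\mathsf P_\theta(h_a=1)\,\mathsf P_\theta(h_a=0)\ge\pi_{a-1}(1-\pi_a).$$
Integrating Lemma 1 gives
$$\pi_a-\pi_{a-1}\ge\mathsf E_{\theta_a}h_a-\mathsf E_{\theta_{a-1}}h_a\ge\frac{\kappa_0\delta\log l}{96QB}\,\pi_{a-1}(1-\pi_a)\ge\pi_{a-1}(1-\pi_a).$$
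Thus $\pi_a\ge2\pi_{a-1}/(1+\pi_{a-1})$, so the ratio $(1-\pi_a)/\pi_a$ at least halves at each step. Consequently,
$$\mathsf P_{\delta/2}(G\le\beta)=1-\pi_{3Q}\le\beta^3/\pi_0\le\beta^2.$$
Raising the shift of the older noise to $\delta$ cannot increase this probability. □

Call the construction *flagged* if $b^K_s(*)$ is identically one for every $s$. This is a deterministic property of the reference law and the parameters.

**Lemma 4 (The test overtakes the barriers)** *If the construction is flagged, then $\mathsf P_\delta(\tau>3Km)\le96M^3\beta$.*

*Proof.* Let $G^k_t$ be the average associated with $b^k$, and put
$$e_{k,t}=\operatorname*{avg}_s1\{X_t\not\ge b^k_{t,s}\},\qquad f_{k,t}=\sum_i\operatorname*{avg}_s1\{b^{k+1}_{t,s}(i)=1,\ G^k_t(i)\le\beta\}.$$
Lemma 3 gives $\mathsf E_\delta f_{k,t}\le2M\beta^2$. By Markov's inequality, the event
$$\sum_{k=0}^{K-1}\sum_{t=1}^{3Km}f_{k,t}\le\beta m\tag{A.7}$$
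fails with probability at most $6K^2M\beta=96M^3\beta$.

On this event, we claim that $\sum_{t=2km}^{3Km}e_{k,t}\le\beta m$ for every $k\le K$. This holds for $k=0$, since $b^0=0$. Suppose it holds for some $k<K$, and let $2(k+1)m\le t\le3Km$. If $X_t(i)=0$, monotonicity implies that every pair $(u,r)$ contributing to $G^k_t(i)$ has $X_{t-u}\not\ge b^k_{t-u,r}$. Hence
$$G^k_t(i)\le\operatorname*{avg}_{m<u\le2m}e_{k,t-u}\le\beta.$$
It follows that $e_{k+1,t}\le f_{k,t}$, and Eq. A.7 completes the induction.

If $\tau>3Km$, then $e_{K,t}=1$ for all $t\le3Km$, which contradicts the claim. □

**Lemma 5 (The deployed process stays below a barrier)** *If the construction is not flagged, then $\mathsf P_0(\tau\le T)\le81Q^2M\beta\,\lceil T/m\rceil$.*

*Proof.* All noise now has shift $0$. The barriers increase and have $M$ bits, so some $k<K=4M$ satisfies
$$\operatorname*{avg}_s\mathsf P_0(b^k_{t,s}\ne b^{k+1}_{t,s})\le1/4.\tag{A.8}$$
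Write $b=b^k$. Let $\nu$ be the law of $b_{t,s}$ for uniform $s$, and let $Z\sim\nu$ be independent of the noise. Eq. A.5 gives $\mathsf E_0[G_t(i)1\{b^+_{t,s}(i)=0\}]\le4\beta$. Summing over $i$ and using stationarity of the noise, we obtain
$$\operatorname*{avg}_{m<u\le2m,\ s\in[S]}\mathsf P_0\big(F_{0,u}(Z)\not\le b^+_{u,s}\big)\le4M\beta.\tag{A.9}$$
We also have
$$\mathsf P_0\big(F_{0,3m/2}(Z)\text{ has its flag on}\big)<16\beta.\tag{A.10}$$
Indeed, a quarter of the terms of $G_t$ have $u>7m/4$. Since $S\le m/4$, their first $3m/2$ steps precede all the noise conditioned on in Eq. A.5. If Eq. A.10 failed, then $b^+(*)$, and hence $b^K(*)$, would be identically one.

Define a *cycle* from a state $x$ at time $0$ as follows. Draw a uniform integer $U\in(m,5m/4]$ and uniform indices $s_1,\dots,s_Q\in[S]$, independently. Put $t_j=U+jS$, so that $t_j\le3m/2$ for $j\le Q$. Attempt $j\ge1$ *succeeds* if
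$$F_{0,t_j}(x)\le b_{t_j,s_j}.$$
The cycle is *good* if some attempt succeeds and the flag of $F_{0,t_j}(x)$ is off at the first success.

Take $x=Z$. Let $\mathcal F_j$ be generated by $Z,U,s_1,\dots,s_j$ and the noise through time $t_j$. Put
$$\chi_j=\mathsf P_0\big(F_{0,t_j}(Z)\not\le b^+_{t_j,s_j}\mid\mathcal F_{j-1}\big).$$
The law of $t_j$ is at most four times the uniform law on $(m,2m]$, so Eq. A.9 gives $\mathsf E_0\chi_j\le16M\beta$. The pair $(b_{t_j,s_j},b^+_{t_j,s_j})$ is independent of $\mathcal F_{j-1}$. By Eq. A.8, attempt $j$ fails with conditional probability at most $\chi_j+1/4$.

Some $\chi_j$ exceeds $1/4$ with probability at most $64QM\beta$. The probability that all attempts fail while every $\chi_j\le1/4$ is at most $2^{-Q}=\beta$. Together with Eq. A.10, this shows that a cycle started from $\nu$ is bad with probability at most
$$64QM\beta+17\beta\le81QM\beta.$$

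After a good cycle, start a new one from $b_{t_j,s_j}$ at its first successful time. This is a stopping time, so the subsequent noise is fresh. Each of the $Q$ candidate states has law $\nu$, whatever state the cycle began from. The sub-probability law of the selected state is therefore at most $Q\nu$. Each successive cycle is thus the first bad one with probability at most $81Q^2M\beta$.

Start the first cycle from $Z\ge X_0$. By monotonicity, the cycles dominate $X$ as long as they are good. Each good cycle lasts more than $m$ steps, so a union bound over $\lceil T/m\rceil$ cycles proves the lemma. □

**Completion of the proof.** Put $R=n^{\kappa\delta/B}$. If $R\le N$, Eq. A.1 is trivial. Otherwise $2\le N<R\le n^\kappa$, so $n>2^{1/\kappa}$ and $M\le n^{2\kappa}$.

Let $l$ be the largest multiple of four with $12Ml^4\le n$. For a sufficiently small absolute $\kappa$,
$$l\ge n^{1/5},\qquad m\ge\frac n{24M},\qquad Q\ge\frac{\kappa_1\log R}{5\kappa}-1\ge38\log_2R,$$
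and Eq. A.4 holds. Moreover, $3Km\le n$, $\lceil T/m\rceil\le48MT/n$, and $Q^2\beta\le\beta^{1/2}\le R^{-19}$.

Lemma 4 bounds the first factor of Eq. A.1 if the construction is flagged, and Lemma 5 bounds the second if it is not. In either case, using $M\le2R$ and $R\ge2$, the product is at most
$$2^{12}M^3\beta^{1/2}\,\frac Tn\le R^{18}R^{-19}\,\frac Tn\le\frac{NT}{nR}.\qquad\square$$

### A.2 Proofs of Corollaries 1 and 2

In a regular family, the coupling in Appendix A.1 shows that $\mathbb P_\lambda(\tau\le T)$ is non-decreasing in $\lambda$. The hypothesis of Corollary 1 gives $\Delta w\le B$. At margin $\Delta w$, the right side of Eq. 1 equals $\varepsilon/2$.

If $\lambda<\lambda_c(n)-w$, then $\mathbb P_{\lambda+w}(\tau>n)\ge1/2$, so $\mathbb P_\lambda(\tau\le T)\le\varepsilon$. If $\lambda>\lambda_c(T)+w$, then $\mathbb P_{\lambda-w}(\tau\le T)>1/2$, so $\mathbb P_\lambda(\tau>n)\le\varepsilon$. The first implication gives the upper bound in Eq. 2, and $T\ge n$ gives the lower bound.

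For Corollary 2, put $\theta_i=(2^i-1)B$. The reference law shifted by $\theta_i$ has bound $2^iB=\theta_{i+1}-\theta_i$. Suppose $\mathsf P_{\theta_{i+1}}(\tau>n')\ge1/2$ for some $n'\ge n$. Applying Eq. A.1 to that shifted law gives
$$\mathsf P_{\theta_i}\big(\tau\le\lceil(n')^{1+\kappa/2}\rceil\big)\le4N(n')^{-\kappa/2}\le1/2.$$
Iterate from $i=k-1$ down to $0$, and use the coupling at both ends. □

### A.3 Proof of Theorem 2

**Token laws.** The vocabulary is $\{-1,0,1\}$, with attribute $y+1$. Put $j=\lceil4\log n/B\rceil$, so that $j\le5\log n/B\le\log n$. Define
$$p_+=(12j/T)^{1/j},\qquad p_-=(8n)^{-1/j}.$$
Both $p_+^j$ and $p_-^j$ lie in $[n^{-2},n^{-1/2}]$. Hence $e^{-B/2}\le p_\pm\le e^{-B/10}<1/3$.

Before degradation, tokens are independent with the law $(p_-,1-p_--p_+,p_+)$ tilted by $e^{\lambda y}$. After degradation, a latch bit forces the token $1$ forever. The two finite tail log-odds lie in $[-B/2,B/2]$ at $\lambda=0$. Their derivatives in $\lambda$ are differences of conditional means of $y$, which lie in $[1,2]$. They therefore remain in $[-B,B]$ on $\Lambda$. With the memory described next, $p_\lambda$ itself serves as the reference law for each pair $\lambda<\lambda'$, so both families are regular with slope one.

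**Memory.** Store the last $j$ attributes in unary notation, initially zero. A *pulse* occurs when all the stored tokens are $1$, and a *reset* occurs when all are $-1$. Put $H=\lfloor N^{1/3}\rfloor$ and $L=\lfloor H\log_2n\rfloor+1$. Keep a unary counter with $H+1$ bits and, for each of the first $L$ primes $P$, a ring of $P$ bits.

At each step, every ring rotates forward by one cell. A pulse increments the counter and turns on cell $0$ of every ring. A reset clears the counter and the rings. These updates are monotone, because both the occurrence of a pulse and the absence of a reset are increasing conditions. They use $O(j+H+L^2\log L)=o(N)$ bits, which we pad to $N$. The rings are a moving version of the Chinese remainder sieve for group testing (Eppstein et al., 2007).

Both models degrade when the counter reaches $H+1$. The first also degrades when cell $n\bmod P$ is on in every ring.

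**Short responses.** At a time at most $n$, a pulse has age $a\in\{0,\dots,n-1\}$. It occupies cell $n\bmod P$ only if $P$ divides $n-a$, which holds for at most $\log_2n$ primes. Turning on all $L$ such cells therefore requires more than $H$ pulses since the last reset. The two models agree through step $n$, which proves (i).

**The first model.** At $\lambda=0$, the first $\lfloor T/2\rfloor$ tokens contain at least $T/(4j)$ disjoint blocks of length $j$. A pulse thus occurs among them with probability at least $1-e^{-3}$. After the first pulse, the next $n$ steps contain a reset with probability at most $np_-^j=1/8$. If they contain none, the model degrades by time $T/2+n\le T$. The failure probability exceeds $3/4$, and monotonicity extends this to all $\lambda\ge0$.

**The second model.** Fix $\lambda\in[0,\delta_*]$, and note that $\delta_*\le B/30$. Let $\gamma$ and $\rho$ be the probabilities that $j$ fresh tokens form a pulse and a reset, respectively. Since $2j\lambda\le\frac16\log(NT/n)$,
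$$\gamma/\rho=96j\,(n/T)\,e^{2j\lambda}\le96jN^{1/6}.$$
Put $J=\lceil2\log T/\rho\rceil$, and consider an infinite independent token sequence without the latch. Suppose the counter reaches $H+1$ by time $T$, and let $t\le T$ be the time of the first counted pulse. Then $(t,t+Jj]$ contains either no reset or at least $H$ pulses.

For a fixed $t$, the first event has probability at most $(1-\rho)^J\le T^{-2}$. For the second, split the times into $j$ residue classes. Each class consists of $J$ independent trials with success probability at most $\gamma$, and one class must contain at least $H/j$ pulses. The binomial tail bound gives probability at most
$$j\left(\frac{eJ\gamma j}{H}\right)^{H/j}\le T^{-2},$$
because the base is $O((\log n)^3N^{-1/6})\le1/2$ and $H/j\ge(\log n)^9/2$. A union bound over $t$ gives failure probability at most $2/T\le1/4$. □

### A.4 Proof of Proposition 1

Differentiating the tilt gives
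$$\frac d{du}\operatorname{logit}\tilde p_u(\alpha\ge v\mid c)=\mathbb E[r\mid\alpha\ge v]-\mathbb E[r\mid\alpha<v]\ge\Delta.$$
Changing each token logit by at most $\epsilon$ changes the log-odds of any event by at most $2\epsilon$. Let $\ell$ be the reference law in (ii). The actual tail log-odds are at most $\ell+\eta+2\epsilon$ at $\lambda$, and at least $\ell-\eta-2\epsilon+\Delta(\lambda'-\lambda)$ at $\lambda'$. Take $\ell+\eta+2\epsilon$ as the new reference law. □

### A.5 Proof of Theorem 3

Under either coefficient, define $\eta_0=0$ and
$$\eta_t=(1-a_t)\eta_{t-1}+a_t\big(z(y_t)-\mathbb E[z(y_t)\mid c_{t-1}]\big).$$
Each coordinate of $\eta_t$ is a weighted sum of martingale differences whose conditional ranges have length at most one. The squared weights sum to $V_t$. By the Azuma–Hoeffding inequality, each one-sided deviation beyond $\delta/4$ has probability at most $e^{-\delta^2/(8V_t)}$. The remainder $w_t=z_t-\eta_t$ satisfies
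$$w_t=(1-a_t)w_{t-1}+a_t\,\mu(z_{t-1}+g),\tag{A.11}$$
where $g$ is evaluated at the coefficient in use.

Put $\bar\mu(u)=\mu(u+g(\lambda)+\frac\delta2\mathbf 1)$. Define $u_0=z_0$ and $u_t=(1-a_t)u_{t-1}+a_t\bar\mu(u_{t-1})$. If $\bar\mu(z_0)\ge z_0$, induction gives
$$u_{t-1}\le u_t\le\bar\mu(u_{t-1})\le\bar\mu(u_t).$$
It follows that $\sum_{t=1}^na_t\|\bar\mu(u_{t-1})-u_{t-1}\|_1\le d$. Hence, for some $t_*<n$, the point $u=u_{t_*}$ satisfies
$$u\ge z_0,\qquad\bar\mu(u)\le u+\tfrac\delta4\mathbf 1.\tag{A.12}$$
The only remaining case is $d=1$ with $\bar\mu(z_0)<z_0$, where Eq. A.12 holds with $t_*=0$. Put $v=u+g(\lambda)+\frac\delta2\mathbf 1$.

Suppose $v\in D$. Under $\lambda'$, consider the event that $\eta_t\ge-\frac\delta4\mathbf 1$ for all $t\le n$. Induction in Eq. A.11 gives
$$w_t\ge u_t,\qquad z_t+g(\lambda')\ge u_t+g(\lambda)+\tfrac\delta2\mathbf 1\qquad(t\le t_*).$$
Thus $\tau\le t_*$ on this event, and $\mathbb P_{\lambda'}(\tau>n)$ is at most the stated bound.

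Suppose $v\notin D$. Under $\lambda$, consider the event that $\eta_t\le\frac\delta4\mathbf 1$ for all $t\le T$. Induction using Eqs. A.11 and A.12 gives
$$w_t\le u+\tfrac\delta4\mathbf 1,\qquad z_t+g(\lambda)\le v\qquad(t\le T).$$
Since $D$ is increasing, no exit occurs on this event, and $\mathbb P_\lambda(\tau\le T)$ is at most the stated bound. For $T=\infty$, the event $\{\tau\le T\}$ is read as $\{\tau<\infty\}$. □
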